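# Prior Tails Determine the Worst-Case Size of Coresets for Well-Specified Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a weighted subset of the data that approximates the log-likelihood to relative error $\varepsilon$. For logistic regression, Huggins, Campbell and Broderick constructed coresets on a bounded parameter space and gave examples in which boundedness is necessary. We determine how far this restriction can be lifted when the Bayesian model is correct: the covariates are arbitrary but fixed first, the parameter $\theta^*\in\mathbb R^D$ is drawn from the prior, and the labels are drawn from the likelihood. For every prior and fixed $\varepsilon$, the worst-case size of a coreset valid on all of $\mathbb R^D$ has the same tail as $\sum_{j=1}^D e^{|v_j\cdot\theta^*|}$ for the worst choice of just $D$ covariates $v_j$. This holds up to polylogarithmic factors in size, and up to constant factors and a chosen failure rate in probability. The bounds do not depend on the number of observations. For covariates in the unit ball, the typical worst-case size is $\tilde\Theta(D)$ under a Gaussian prior of fixed variance, $\tilde\Theta(D^{\max(1,b)})$ under a Laplace prior of scale $b$, and $e^{\Theta(D)}$ under a Cauchy prior. The upper bound is an existence result: its construction uses $\theta^*$ or one exact posterior draw.

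## 1. Introduction

Posterior inference requires many evaluations of the log-likelihood, each of which is a pass through the data. Huggins, Campbell and Broderick [9] proposed replacing the data by a small weighted subset, a *coreset*, whose log-likelihood has small relative error at every parameter value. They showed that this preserves the log marginal likelihood to the same relative error, and they gave a construction for logistic regression.

Their guarantee covers parameters in a ball of radius $R$, and its cost can be exponential in $R$. This is a serious restriction for a Bayesian. The priors they list (Gaussian, Cauchy and spike-and-slab) have unbounded support, and even a standard Gaussian prior calls for $R$ of order $\sqrt D$. They justified the restriction with datasets in which every point is indispensable once the parameter is unbounded.

Later work confirmed that barrier [15, 18] and found two main ways around it. One is to approximate a regularized loss [1, 7, 18]. The other, due to Munteanu, Schwiegelshohn, Sohler and Woodruff [15], is to assume a bound $\mu$ on the ratio of total positive margin to total negative margin in every direction. Improving on [12, 15], Munteanu and Omlor [14] obtained coresets of size $\tilde O(\mu D/\varepsilon^2)$. Dexter, Drineas and Khanna [8] proved space lower bounds of $\tilde\Omega(D/\varepsilon^2)$ and $\tilde\Omega(\mu D)$. Campbell [3] gives bounds for a different criterion, the divergence between posteriors.

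The relative-error lower bounds above let an adversary choose the labels. A Bayesian model, however, says where the labels come from. We therefore let the adversary choose only the covariates, and draw the labels from the prior predictive distribution. Bounds in terms of $\mu$ do not settle this case: for covariates $X_n=\beta^ne_1$ with $\beta$ small, every labeling has $\mu\ge(1-\beta)/\beta$. Nor is there a useful floor on the label noise, since some labels may be random only with probability about $e^{-\|\theta^*\|_2}$.

Our main result is that, for every prior, the worst case over datasets of all sizes is decided by $D$ test points. Let $G(K)$ be the largest probability, over covariates $v_1,\dots,v_D$, that $\sum_j e^{|v_j\cdot\theta^*|}\ge K$. Every design admits a coreset of size $\tilde O(K/\varepsilon^2)$, except with probability $O(G(K))+\delta$. Conversely, some design requires $\tilde\Omega(K)$ points with probability $\Omega(G(K))$. If $D$ is at least a constant multiple of $\ln(K/\varepsilon)$, some design requires $\tilde\Omega(K/\varepsilon^2)$ points, with a probability smaller by one logarithmic factor. Evaluating $G$ for common priors gives sizes ranging from linear to exponential in $D$, with a phase transition inside the Laplace family.

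The main new tool is a comparison inequality. It bounds importance scores that depend on all the noise levels, and hence on $\theta^*$, by scores that depend on the covariates alone. The scores are a capped form of $\ell_1$ Lewis weights [6], defined by a scatter equation of Maronna's type [13]. Capping leverage by shrinking rows appears in [5], and monotonicity of Lewis weights in [6]. Our sampling analysis adapts [2, 17] and is close to that of [14]. The lower bounds adapt to random labels the convex-position examples of [9, 15, 18], the block construction of [8], and the Fourier method of [11]. Imbalance and accuracy multiply in a similar way for directed cuts [4]. The Appendix contains the proofs.

## 2. Problem Setting

Let $D\ge3$, and let the covariate domain $\mathcal X\subseteq\mathbb R^D$ be a nonempty set contained in the closure of its interior, such as a ball or a cube. A *design* is any finite sequence $X_1,\dots,X_N\in\mathcal X$. Let $\pi_0$ be any probability distribution on $\mathbb R^D$. After the design is fixed, we draw $\theta^*\sim\pi_0$ and then independent labels $Y_n\in\{-1,1\}$ with
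$$\Pr[Y_n=y\mid\theta^*]=\frac1{1+\exp(-yX_n\cdot\theta^*)}.$$

Write $Z_n=Y_nX_n$ and $\phi(s)=\ln(1+e^{-s})$. The negative log-likelihood is $F(\theta)=\sum_n\phi(Z_n\cdot\theta)$. A weight vector $\gamma\in[0,\infty)^N$ is an *$\varepsilon$-coreset* if
$$\Big|\sum_n\gamma_n\phi(Z_n\cdot\theta)-F(\theta)\Big|\le\varepsilon F(\theta)\qquad\text{for all }\theta\in\mathbb R^D.\tag{2.1}$$
Let $M^*_\varepsilon$ be the least number of nonzero weights in an $\varepsilon$-coreset. The *mean sensitivity* of [9], taken over the whole parameter space, is
$$\bar\sigma=\sum_{n=1}^N\sup_{\theta\in\mathbb R^D}\frac{\phi(Z_n\cdot\theta)}{F(\theta)}.$$

Both quantities are random, and they depend on $\pi_0$ only through the labels. We will describe their tails by
$$G(K)=\sup_{v_1,\dots,v_D\in\mathcal X}\ \Pr_{\theta^*\sim\pi_0}\Big[\sum_{j=1}^De^{|v_j\cdot\theta^*|}\ge K\Big].\tag{2.2}$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Subscripted constants are fixed.

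## 3. Coresets under the Prior Predictive Distribution

### 3.1. Coreset Construction

Given $\theta^*$, each value of $Y_n$ has probability at least $q_n/2$, where $q_n=e^{-|X_n\cdot\theta^*|}$. We may therefore regard $Y_n$ as a fair coin flip with probability $q_n$. No parameter fits many coin flips, so these labels keep $F$ large in every direction that they cover well. Our scores measure each point against this coverage.

Fix a cap $\alpha>0$. For a positive semidefinite matrix $Q$, define $r_n\in[0,\infty]$ and $\psi_n$ by
$$r_n^2=\sup_v\,(2X_n\cdot v-v^\top Qv),\qquad\psi_n=\min(r_n,\alpha).$$
Thus $r_n^2=X_n^\top Q^+X_n$ if $X_n$ is in the range of $Q$, and $r_n=\infty$ otherwise. For a *noise profile* $q\in(0,1]^N$, consider the equation
$$Q=\sum_{n:\,0<r_n<\infty}q_n\frac{\psi_n}{r_n^2}X_nX_n^\top.\tag{3.1}$$

**Lemma 3.1.** *One can choose a solution $Q(q)$ of (3.1) for every profile $q$ so that the resulting scores $\psi_n(q)$ satisfy the following.*

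*(a) $\sum_nq_n\psi_n(q)\le D$.*

*(b) If $q\le q'$ coordinatewise, then $\psi_n(q)\ge\psi_n(q')$ for all $n$.*

*(c) For every $s\in(0,1]$,*
$$\sum_{n:\,q_n<s}q_n\psi_n(q)\le\sum_{n:\,q_n<s}s\,\psi_n(s\mathbf 1).$$

Part (c) is the comparison inequality. The weights $s\psi_n(s\mathbf 1)$ have total mass at most $D$ and are fixed before $\theta^*$ is drawn. Nearly noiseless points are therefore expensive only if they happen to carry much of this fixed mass.

> **Algorithm 1.** Input: the data, $\theta^*$, a power of two $K\ge D$, a tolerance $\varepsilon$, and a failure rate $\delta$.
>
> 1. If $N\le C_1K\ln(1/\delta)$, return all points with weight 1.
> 2. Set $\alpha=c_1/\ln(D/\delta)$, $\tilde q_n=\max(e^{-|X_n\cdot\theta^*|},1/K)$ and $\psi_n=\psi_n(\tilde q)$.
> 3. Keep every point with $\psi_n=\alpha$, with weight 1. Call the other points *light*.
> 4. For light $n$, set $m_n=\psi_n+300K/N$. Let $m$ be the sum of these numbers.
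> 5. If there are light points, draw $M=\lceil C_2K\varepsilon^{-2}\ln^5(K/\varepsilon)\rceil$ of them independently with probabilities $m_n/m$. Each draw of $n$ adds $m/(Mm_n)$ to its weight.

**Theorem 3.2.** *Fix any prior, any design, $K\ge D$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. With probability at least $1-100\,G(K)-\delta$ over $\theta^*$ and the labels,*
$$\bar\sigma\le CK\ln^3\frac K\delta\qquad\text{and}\qquad M^*_\varepsilon\le\frac{CK}{\varepsilon^2}\ln^5\frac K{\varepsilon\delta}.$$

**Remark 3.3.** On the event in the theorem, Algorithm 1 (with $K$ rounded up to a power of two) returns such a coreset with probability at least $2/3$. An exact posterior draw $\theta'$ can replace $\theta^*$, since $(\theta',Y)$ and $(\theta^*,Y)$ have the same law. We make no claim about running time.

### 3.2. Lower Bounds

The function $G$ cannot be replaced by anything much smaller, for any prior.

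**Theorem 3.4.** *Fix any prior and any $K\ge D$.*

*(a) There is a design for which, with probability at least $c\,G(K)$,*
$$\bar\sigma\ge\frac{cK}{\ln^2K}\qquad\text{and}\qquad M^*_\varepsilon\ge\frac{cK}{\ln^2K}\quad\text{for all }\varepsilon\in(0,1).$$

*(b) If $0<\varepsilon\le1/400$ and $D\ge C\ln(K/\varepsilon)$, there is a design for which, with probability at least $c\,G(K)/\ln(K/\varepsilon)$,*
$$M^*_\varepsilon\ge\frac{cK}{\varepsilon^2\ln^7(K/\varepsilon)}.$$

The designs place tiny clusters near the test points $v_j$, in linearly independent subspaces. A cluster of about $e^{|v_j\cdot\theta^*|}$ points has a good chance of receiving identical labels. If those points are in convex position, none of them can be discarded.

### 3.3. Coreset Sizes for Common Priors

**Corollary 3.5.** *Let $\mathcal X$ be the Euclidean unit ball, and let $\theta^*$ have i.i.d. coordinates with one of the laws below. Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $b>0$, and let $D\to\infty$. For every design, $M^*_\varepsilon$ is at most of the listed order with probability at least $1-\delta$. For some design, it is at least of that order with probability at least $1-\delta$.*

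| Law of each coordinate | Coreset size |
|---|---|
| $\mathcal N(0,\tau^2)$, with $\tau^2\le\ln D$ | $\tilde\Theta(De^{\tau^2/2})$ |
| $\mathcal N(0,\tau^2)$ with probability $\omega$ and $0$ otherwise, with $\omega D\to\infty$ and $\tau^2\le\ln(\omega D)$ | $\tilde\Theta(D+\omega De^{\tau^2/2})$ |
| Laplace with scale $b$ | $\tilde\Theta(D^{\max(1,b)})$ |
| Cauchy with scale $b$ | $e^{\Theta(D)}$ |

*Here $\tilde\Theta$ hides powers of $\ln D$, and implied constants may depend on $\varepsilon$, $\delta$ and $b$.*

For comparison, take a standard Gaussian prior and $N=e^{cD}$ unit covariates with pairwise inner products in $[-1/2,1/2]$. Each $Z_n$ is at distance at least $1/2$ from every average of the others. So, for any clustering, each sensitivity bound of [9] is at least $N/(1+Ne^{-R/2})$. A ball likely to contain $\theta^*$ then leads their algorithm to prescribe $e^{\Omega(\sqrt D)}$ samples. Corollary 3.5 shows that $\tilde O(D)$ points suffice, with no ball at all.

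Under a Cauchy prior, by contrast, no method can avoid exponentially large coresets on the worst designs, even though the model is correct. It remains open to remove the logarithmic gaps and to attain Theorem 3.2 quickly from the data alone.

## Appendix A. Comparison of Scores

**Proof of Lemma 3.1.** Zero covariates have score zero and may be ignored. Let $\mathcal T_q(Q)$ be the right side of (3.1). Each $r_n$ is nonincreasing in $Q$ in the semidefinite order, and $\min(r,\alpha)/r^2$ is decreasing in $r$. Hence $\mathcal T_q(Q)$ is nondecreasing in both $Q$ and $q$.

For $\lambda>0$, define $Q_0=\lambda I$ and $Q_{i+1}=\lambda I+\mathcal T_q(Q_i)$. This sequence is nondecreasing. Since $r_n\ge\|X_n\|_2/\|Q\|^{1/2}$,
$$\|Q_i\|\le\|Q_{i+1}\|\le\lambda+\|Q_i\|^{1/2}\sum_n\|X_n\|_2,$$
so the sequence is bounded. Its limit $Q_\lambda(q)$ solves $Q=\lambda I+\mathcal T_q(Q)$. By induction on $i$, the limit is nondecreasing in $q$ and in $\lambda$.

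Let $\psi^\lambda_n(q)$ be the corresponding scores. They satisfy (b). Multiplying the equation by $Q^{-1}$ and taking traces gives
$$\lambda\operatorname{tr}Q_\lambda(q)^{-1}+\sum_nq_n\psi^\lambda_n(q)=D,\tag{A.1}$$
so they satisfy (a).

For (c), let $A=\{n:q_n<s\}$ and $q'_n=\min(q_n,s)$. Then $q'\le q$ and $q'\le s\mathbf 1$. Monotonicity and (A.1) give
$$\begin{aligned}
\sum_{n\in A}q_n\psi_n^\lambda(q)\le\sum_{n\in A}q'_n\psi_n^\lambda(q')
&=D-\lambda\operatorname{tr}Q_\lambda(q')^{-1}-\sum_{n\notin A}s\psi_n^\lambda(q')\\
&\le D-\lambda\operatorname{tr}Q_\lambda(s\mathbf 1)^{-1}-\sum_{n\notin A}s\psi_n^\lambda(s\mathbf 1)
=\sum_{n\in A}s\psi_n^\lambda(s\mathbf 1).
\end{aligned}$$

Finally, let $\lambda\downarrow0$. The matrices decrease to a limit $Q(q)$. Exchanging two suprema in the definition of $r_n$ shows that $r_n$ increases to its value at $Q(q)$. The function $\min(r,\alpha)/r^2$ is continuous on $(0,\infty]$ and vanishes at $\infty$. So $Q(q)$ solves (3.1), and (a)–(c) pass to the limit. ∎

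## Appendix B. The Upper Bound

Besides the inequalities of Hoeffding and Chernoff and Sauer's lemma, we use the following facts.

* **Paley–Zygmund.** A binomial variable $B$ with mean $a>0$ satisfies
$$\Pr[B>a/2]\ge\frac a{4(1+a)}.\tag{B.1}$$
* **Matrix Chernoff** [19]. Let $W$ be a sum of independent positive semidefinite matrices, each of norm at most $\alpha$, in dimension at most $D$. If $\frac78I\preceq\mathbb EW\preceq I$, then $\frac12I\preceq W\preceq2I$ with probability at least $1-2De^{-c/\alpha}$.
* **Dual Sudakov** [10, Section 3.3]. For any norm $\|\cdot\|_*$, a Euclidean ball of radius $\rho$ can be covered by $\exp(C\rho^2(\mathbb E\|g\|_*)^2/\eta^2)$ balls of $\|\cdot\|_*$-radius $\eta$. Here $g$ is a standard Gaussian vector.
* **Truncated Dudley bound** [16]. Let $\mathcal H\subseteq\mathbb R^M$ lie in the centered Euclidean ball of radius $\rho_1$, and let $\mathcal N(\rho)$ be its Euclidean covering numbers. For independent fair signs $e_i$ and $0<\rho_0\le\rho_1$,
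$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_ie_ih_i\Big|\le C\rho_0\sqrt M+C\int_{\rho_0}^{\rho_1}\sqrt{\ln(2\mathcal N(\rho))}\,d\rho.$$

Since $G$ is nonincreasing, we may assume that $K=2^J$. Let $\alpha$, $\tilde q$ and $\psi_n$ be as in Algorithm 1. For $t\ge1$, define a measure on the indices and a set of indices by
$$\ell_t(n)=t^{-1}\psi_n(t^{-1}\mathbf 1),\qquad A_t=\{n:e^{|X_n\cdot\theta^*|}>t\}.$$
The measure $\ell_t$ has mass at most $D$ and does not depend on $\theta^*$. Call $\theta^*$ *good* if

1. $\ell_K(A_K)\le1/8$;
2. $t\,\ell_t(A_t)\le6JK$ for $t=1,2,4,\dots,K/2$;
3. $|A_{12K/D}|\le N/2$.

**Lemma B.1.** *The parameter $\theta^*$ is good with probability at least $1-100\,G(K)$. If it is good, then $\sum_n\psi_n\le7J^2K$.*

*Proof.* Choose a probability measure $\nu$ on the indices, not depending on $\theta^*$, with
$$\nu(n)\ge\frac{\ell_K(n)}{3D}+\frac1{3JD}\sum_{j=0}^{J-1}\ell_{2^j}(n)+\frac1{3N}.$$
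Draw $D$ indices independently from $\nu$, and let $v_1,\dots,v_D$ be their covariates. For fixed $\theta^*$, the number of draws in $A_t$ is binomial with mean $a=D\nu(A_t)$.

* If condition 1 fails, then $a>1/24$ at $t=K$.
* If condition 2 fails at $t$, then $a>2K/t$.
* If condition 3 fails, then $a>D/6$ at $t=12K/D$.

In each case $a>1/24$, and having more than $a/2$ draws in $A_t$ forces $\sum_je^{|v_j\cdot\theta^*|}\ge K$. By (B.1), this happens with probability at least $1/100$. Fubini's theorem gives $\Pr[\theta^*\text{ is not good}]/100\le G(K)$.

For the second claim, note that
$$\frac1{\tilde q_n}\le1+\sum_{j=0}^{J-1}2^j\,\mathbb 1[\tilde q_n<2^{-j}],$$
and that $\{n:\tilde q_n<2^{-j}\}=A_{2^j}$ for $j<J$. Multiply by $\tilde q_n\psi_n$ and sum over $n$. Lemma 3.1(a) and (c) give
$$\sum_n\psi_n\le D+\sum_{j=0}^{J-1}2^j\ell_{2^j}(A_{2^j})\le7J^2K.\qquad∎$$

Now fix a good $\theta^*$. Let $Q=Q(\tilde q)$, and let $V$ be its range. If $0<r_n<\infty$, define the unit vector $u_n=(Q^+)^{1/2}X_n/r_n$. Otherwise set $u_n=0$. Writing $\xi=Q^{1/2}\theta\in V$, we have
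$$\sum_n\tilde q_n\psi_nu_nu_n^\top=I_V,\qquad X_n\cdot\theta=r_n\,u_n\cdot\xi\quad\text{whenever }r_n<\infty.\tag{B.2}$$

**Lemma B.2.** *Suppose $\theta^*$ is good and $N>C_1K\ln(1/\delta)$. With probability at least $1-\delta$ over the labels, there is a set $S$ of indices with $u_n\ne0$ such that, for all $\theta$,*
$$\tfrac12I_V\preceq W\preceq2I_V,\qquad F(\theta)\ge\tfrac14\|\xi\|_S,\qquad F(\theta)\ge\frac N{300K}.\tag{B.3}$$
*Here $W=\sum_{n\in S}\psi_nu_nu_n^\top$ and $\|\xi\|_S=\sum_{n\in S}\psi_n|u_n\cdot\xi|$.*

*Proof.* Generate the labels in two stages. First put each $n$ in a set $S_0$ independently with probability $q_n=e^{-|X_n\cdot\theta^*|}$. Then give the points of $S_0$ independent fair labels, and label each other point from the residual distribution. Let $S=\{n\in S_0:u_n\ne0\}$.

*First inequality.* The profiles $q\le\tilde q$ differ only on $A_K$. By Lemma 3.1(b),
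$$\sum_{n\in A_K}\tilde q_n\psi_n\le\ell_K(A_K)\le\tfrac18.$$
So (B.2) gives $\frac78I_V\preceq\mathbb EW\preceq I_V$. For $c_1$ small enough, matrix Chernoff gives the first inequality except with probability $\delta/4$.

When that inequality holds, $\frac12\|\xi\|_2^2\le\xi^\top W\xi\le\|\xi\|_2\|\xi\|_S$ for $\xi\in V$. Consequently,
$$\|\xi\|_2\le2\|\xi\|_S,\qquad\xi^\top W\xi\le2\|\xi\|_S^2,\qquad\sum_{n\in S}\psi_n=\operatorname{tr}W\le2D.\tag{B.4}$$

*Second inequality.* Condition on such an $S$. Define
$$z=\sum_{n\in S}Y_n\psi_nu_n,\qquad a_n=u_n^\top W^{-1}z,\qquad b_n=(|a_n|-\tfrac14)_+.$$
Each unit vector $u\in V$ satisfies $\sum_{n\in S}\psi_n^2(u_n\cdot u)^2\le2\alpha$, and $\|W^{-1}u_n\|_2\le2$. Hoeffding's inequality therefore gives $\Pr[|a_n|>s]\le2e^{-s^2/(16\alpha)}$. Integrating this tail,
$$\mathbb E\sum_{n\in S}\psi_nb_n^2\le64\alpha D\,e^{-1/(256\alpha)}.$$
For $c_1$ small enough, Markov's inequality gives $\sum_{n\in S}\psi_nb_n^2\le1/32$ except with probability $\delta/4$. In that case, Cauchy–Schwarz and (B.4) give
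$$z\cdot\xi=\sum_{n\in S}\psi_na_n(u_n\cdot\xi)\le\tfrac14\|\xi\|_S+\Big(\tfrac1{32}\,\xi^\top W\xi\Big)^{1/2}\le\tfrac12\|\xi\|_S.$$
Since $\phi(s)\ge(-s)_+$ and $\psi_n\le r_n$,
$$F(\theta)\ge\sum_{n\in S}\psi_n(-Y_nu_n\cdot\xi)_+=\tfrac12\big(\|\xi\|_S-z\cdot\xi\big)\ge\tfrac14\|\xi\|_S.$$

*Third inequality.* Condition 3 gives $\mathbb E|S_0|\ge ND/(24K)$. For $C_1$ large enough, except with probability $\delta/4$,
$$|S_0|\ge\frac{ND}{48K}\ge\frac{C_1}{48}D\ln(1/\delta).$$
Condition on such an $S_0$. By Sauer's lemma, the classifiers $x\mapsto\operatorname{sgn}(x\cdot\theta)$, with $\operatorname{sgn}0=1$, produce at most $(e|S_0|/D)^D$ patterns on $S_0$. A fixed pattern makes fewer than $|S_0|/4$ errors with probability at most $e^{-|S_0|/8}$. For $C_1$ large enough, every pattern thus makes at least $|S_0|/4$ errors, except with probability $\delta/4$. Each error adds at least $\ln2$ to $F$, so $F\ge N/(300K)$. ∎

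**Lemma B.3.** *Suppose $\theta^*$ is good and (B.3) holds. Then every light point satisfies $\phi(Z_n\cdot\theta)\le8m_nF(\theta)$ for all $\theta$. Moreover, Algorithm 1 returns an $\varepsilon$-coreset with probability at least $2/3$.*

*Proof.* We may assume that there is a light point.

*Normalization.* Associate with $\theta$ the pair
$$\zeta=\frac\xi{4F(\theta)},\qquad\beta=\frac N{300KF(\theta)}.$$
By (B.3) and (B.4), $\|\zeta\|_S\le1$, $\|\zeta\|_2\le2$ and $0<\beta\le1$.

For $y>0$, let $\Phi(x,y)=y\,\phi(x/y)$. Its partial derivatives are $\phi'(s)\in(-1,0)$ and $\phi(s)-s\phi'(s)\in(0,\ln2]$, where $s=x/y$. Also $\Phi(x,y)\le|x|+y$. A light point has $r_n=\psi_n$, so
$$h_n(\theta):=\frac{\phi(Z_n\cdot\theta)}{m_nF(\theta)}=\frac1{m_n}\Phi\Big(4Y_n\psi_n\,u_n\cdot\zeta,\ \frac{300K}N\beta\Big).$$
It follows that
$$0\le h_n\le8,\qquad|h_n(\theta)-h_n(\theta')|\le4|u_n\cdot(\zeta-\zeta')|+|\beta-\beta'|.\tag{B.5}$$
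This proves the first claim.

*Covering.* Fix the sampled indices $n_1,\dots,n_M$. Let $L=\ln(DM)$ and $k=2+\ln D$. Define a norm on $V$ by
$$\|w\|_*=\max\Big\{\max_i|u_{n_i}\cdot w|,\ \Big(\sum_{n\in S}\psi_n|u_n\cdot w|^k\Big)^{1/k}\Big\}.$$
By (B.4), $\mathbb E\|g\|_*\le\sqrt{2\ln(2M)}+(2D)^{1/k}\sqrt k\le C\sqrt L$.

We claim that for $\eta=1,\frac12,\frac14,\dots$, the set $\{\zeta:\|\zeta\|_S\le1\}$ splits into at most $e^{CL/\eta}$ parts of $\|\cdot\|_*$-diameter at most $\eta$. For $\eta=1$, this follows from dual Sudakov. If $w$ is the difference of two points in a part of diameter at most $\eta\le1$, Hölder's inequality gives
$$\tfrac12\|w\|_2^2\le w^\top Ww\le\|w\|_S^{(k-2)/(k-1)}\eta^{k/(k-1)}\le2\eta.$$
So the part lies in a Euclidean ball of radius $2\sqrt\eta$. Dual Sudakov splits it into at most $e^{CL/\eta}$ parts of diameter at most $\eta/2$. Summing the exponents over scales proves the claim.

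By (B.5), the set $\mathcal H=\{(h_{n_i}(\theta))_{i\le M}:\theta\in\mathbb R^D\}$ therefore splits into at most $e^{CL/\eta}$ parts of $\ell_\infty$-diameter at most $\eta$, for every $\eta\in(0,8]$.

*Chaining.* Let $\kappa=m/M$. The worst relative error of the output is
$$\Delta=\sup_\theta\Big|\kappa\sum_ih_{n_i}(\theta)-\sum_{n\text{ light}}m_nh_n(\theta)\Big|,$$
which is a bounded random variable. The second sum is at most 1. Hence every $h\in\mathcal H$ has $\|h\|_1\le B:=(1+\Delta)/\kappa$, and
$$\|h\|_2^2\le8B,\qquad\|h-h'\|_2^2\le2B\|h-h'\|_\infty.$$
Thus $\ln(2\mathcal N(\rho))\le CBL/\rho^2$ for $\rho\le\sqrt{8B}$. Apply symmetrization, and then Dudley's bound conditionally on the sample with $\rho_0=\sqrt{B/M}$. This gives
$$\mathbb E\Delta\le2\kappa\,\mathbb E\sup_{h\in\mathcal H}\Big|\sum_ie_ih_i\Big|\le C\kappa L^{3/2}\,\mathbb E\sqrt B\le C\sqrt{\kappa L^3}\,(1+\mathbb E\Delta).$$

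Lemma B.1 gives $m\le7J^2K+300K$. So $C\sqrt{\kappa L^3}\le\varepsilon/4$ for $C_2$ large enough. Then $\mathbb E\Delta\le\varepsilon/3$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.2.** If $N\le C_1K\ln(1/\delta)$, both bounds follow from $\bar\sigma\le N$ and $M^*_\varepsilon\le N$. Otherwise, the conclusions of Lemmas B.1 and B.2 hold together with probability at least $1-100\,G(K)-\delta$. At most $7J^2K/\alpha$ points are then not light. Lemma B.3 gives
$$\bar\sigma\le\frac{7J^2K}\alpha+8m,\qquad M^*_\varepsilon\le\frac{7J^2K}\alpha+M,$$
which are the stated bounds. ∎

## Appendix C. Lower Bounds

Replace $\theta$ by $s\theta$ in (2.1), divide by $s$, and let $s\to\infty$. Every $\varepsilon$-coreset then satisfies
$$\Big|\sum_n(\gamma_n-1)(-Z_n\cdot\theta)_+\Big|\le\varepsilon\sum_n(-Z_n\cdot\theta)_+\qquad\text{for all }\theta.\tag{C.1}$$

A *block* of dimension $d$, scale $t\ge1$ and value $U$ is a finite list of points in $\{1\}\times\mathbb R^{d-1}$ with the following property. Suppose its labels are independent, and each differs from some common sign with probability at most $2/t$. Then, on an event of probability at least $1/2$, every weight vector satisfying (C.1) for this list has at least $Ut$ nonzero entries. On that event we say that the block *succeeds*.

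**Lemma C.1.** *Let $t\ge1$.*

*(a) There is a block of scale $t$, dimension 3 and value $1/8$ that works for all $\varepsilon<1$ simultaneously.*

*(b) For $\varepsilon\le1/400$, there is a block of scale $t$, dimension at most $C\ln(t/\varepsilon)$ and value $c\,\varepsilon^{-2}/\ln^4(1/\varepsilon)$.*

*Proof.* (a) Take $\max(1,\lfloor t/4\rfloor)\ge t/8$ points $(1,a_i)$, where the $a_i$ are distinct unit vectors in $\mathbb R^2$. With probability at least $1/2$, all labels equal a single sign $y$. For small $\eta>0$, the parameter $y(1-\eta,-a_i)$ then gives point $i$ a negative margin and every other point a positive margin. So (C.1) forces $\gamma_i>0$.

(b) Let $k\ge0$ be the largest integer with $264^2(k+1)^42^k\varepsilon^2\le1/2$. Then $k\le C\ln(1/\varepsilon)$ and $2^k\ge c\varepsilon^{-2}/\ln^4(1/\varepsilon)$.

Choose $\lceil t\rceil$ unit vectors $a_i$ in dimension at most $C\ln(2t)$ with $|a_i\cdot a_{i'}|\le1/2$ for $i\ne i'$. Normalized random sign vectors have this property with positive probability, as in [9]. The block consists of all points $(1,a_i,x)$ with $x\in\{0,1\}^k$. We call the points sharing $a_i$ *cluster $i$*.

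By symmetry, take the common sign to be $+1$. The expected number of negative labels is at most $4\cdot2^k$. So with probability at least $1/2$ there are at most $8\cdot2^k$ of them. Assume this, and fix a cluster $i$.

For an affine function $f:\{0,1\}^k\to[-1,1]$, choose $\theta_f$ so that
$$\theta_f\cdot(1,a_{i'},x)=2(1-a_i\cdot a_{i'})+f(x).$$
This value equals $f(x)$ in cluster $i$ and lies in $[0,4]$ elsewhere. Hence the right side of (C.1) at $\theta_f$ is at most $33\cdot2^k\varepsilon$.

Now add the signed errors at $\theta_f$ and $\theta_{-f}$, and subtract twice the signed error at $\theta_0$. A point outside cluster $i$ has a loss that is affine in $f$, so its contribution cancels. A point inside cluster $i$ contributes $(\gamma_{i,x}-1)|f(x)|$, whatever its label. For uniform $x$, therefore,
$$\big|\mathbb E_x\big[(\gamma_{i,x}-1)|f(x)|\big]\big|\le132\,\varepsilon.\tag{C.2}$$

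For $T\subseteq\{1,\dots,k\}$, let $s=\sum_{l\in T}x_l$. Then
$$(-1)^s=\sum_{j=0}^k(-1)^j\Big(\tfrac12|s-j-1|-|s-j|+\tfrac12|s-j+1|\Big).$$
Each absolute value is at most $k+1$. By (C.2), every Fourier coefficient of $x\mapsto\gamma_{i,x}-1$ has magnitude at most $264(k+1)^2\varepsilon$. Parseval's identity gives $\mathbb E_x(\gamma_{i,x}-1)^2\le1/2$. So at least half the weights in every cluster are nonzero, for a total of at least $2^{k-1}t$. ∎

**Lemma C.2.** *Take $H\le D/d$ blocks of dimension $d$, value $U$ and scales $t_1,\dots,t_H$. Take base points $w_1,\dots,w_H\in\mathcal X$, not necessarily distinct, and $R>0$. There is a design made of copies of these blocks with the following property. Given any $\theta^*$ with $\|\theta^*\|_2\le R$, the blocks with $e^{|w_j\cdot\theta^*|}\ge t_j$ succeed independently, each with probability at least $1/2$, and*
$$M^*_\varepsilon\ge U\sum_{j\text{ succeeds}}t_j.$$
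*For the blocks of Lemma C.1(a), the same lower bound holds for $\bar\sigma$.*

*Proof.* Choose linearly independent interior points $w'_j$ of $\mathcal X$ close to the $w_j$. Extend them to $Hd$ independent vectors, assigning $d-1$ very short vectors to each block. Map the first basis vector of block $j$ to $w'_j$, and its other basis vectors to its short vectors. We can arrange that every image point lies in $\mathcal X$ and within distance $(\ln2)/R$ of its base point. These images form the design.

If $e^{|w_j\cdot\theta^*|}\ge t_j$, each label in block $j$ differs from $\operatorname{sgn}(w_j\cdot\theta^*)$ with probability at most $1/(1+t_j/2)\le2/t_j$. Given $\theta^*$, the labels of different blocks are independent.

By linear independence, $\theta$ can realize any linear functional on one block while vanishing on all the others. So (C.1) for the design implies (C.1) for each block, which gives the bound on $M^*_\varepsilon$.

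In a successful block from part (a), each point has a parameter at which it alone, in the whole design, has a negative margin. Scaling that parameter to infinity shows that the point contributes 1 to $\bar\sigma$. ∎

**Proof of Theorem 3.4.** Use the blocks from the corresponding part of Lemma C.1. Pad them with zeros so that all scales $t\le K$ share one dimension $d\le D$. We may assume that $G(K)>0$. Choose $v_1,\dots,v_D\in\mathcal X$ and $R$ so that the event
$$\mathcal E=\Big\{\sum_je^{|v_j\cdot\theta^*|}\ge K,\ \|\theta^*\|_2\le R\Big\}$$
has probability at least $G(K)/2$.

Let $L=\lfloor\log_2K\rfloor+1$, $t_*=\max(1,K/(2L^2))$ and $H=\lfloor D/d\rfloor\ge D/(2d)$. We choose $H$ blocks independently at random. Each takes a uniformly random $v_j$ as its base point. Its scale is $t_*$ with probability $1/2$, and is otherwise uniform among the $L$ powers of two in $[1,K]$. Lemma C.2 turns these choices into a random design.

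Fix $\theta^*\in\mathcal E$, and let $n_t=|\{j:e^{|v_j\cdot\theta^*|}\ge t\}|$. Summing over the powers of two in $[1,K]$,
$$K\le\sum_j\min(e^{|v_j\cdot\theta^*|},K)\le2\sum_tt\,n_t.$$
So some such $t$ has $t\,n_t\ge K/(2L)$. There are two cases.

* If $n_t\le L$, then $t\ge t_*$. The number of successful blocks of scale $t_*$ stochastically dominates a binomial variable with mean $H/(4D)\ge1/(8d)$.
* If $n_t>L$, the number of successful blocks of scale $t$ stochastically dominates a binomial variable with mean $Hn_t/(4DL)\ge n_t/(8dL)\ge1/(8d)$.

In both cases, (B.1) shows that with probability at least $1/(36d)$ the successful scales sum to at least $K/(32dL^2)$. By Fubini's theorem, some fixed design satisfies
$$\Pr\Big[\sum_{j\text{ succeeds}}t_j\ge\frac K{32dL^2}\Big]\ge\frac{G(K)}{72d}.$$
Lemma C.2, with the values of $d$ and $U$ from Lemma C.1, now gives both parts. ∎

## Appendix D. Common Priors

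**Proof of Corollary 3.5.** For the upper bounds, it suffices to find $K\ge D$ with $G(K)\le\delta/200$ and apply Theorem 3.2 with failure rate $\delta/2$.

For the lower bounds, apply Lemma C.2 to $H=\lfloor D/3\rfloor$ blocks from Lemma C.1(a), with a common scale $t$ and base points $e_1,\dots,e_H$. Take $R$ with $\Pr[\|\theta^*\|_2>R]\le\delta/2$. Since the coordinates of $\theta^*$ are independent, there is a coupling under which, outside that event,
$$M^*_\varepsilon\ge\frac t8\,B,\qquad B\sim\operatorname{Binomial}(H,p_t/2),\qquad p_t=\Pr[|\theta^*_1|\ge\ln t].\tag{D.1}$$
The choice $t=1$ gives the lower bound $\Omega(D)$ in every case.

*Gaussian and spike-and-slab.* The Gaussian prior is the case $\omega=1$. Let $\|v\|_2\le1$, and let $s\in[0,1]$ be the sum of $v_j^2$ over the coordinates drawn from the slab. Then $\mathbb Es\le\omega$, and convexity gives
$$\mathbb Ee^{|v\cdot\theta^*|}\le2\,\mathbb Ee^{\tau^2s/2}\le2(1+\omega e^{\tau^2/2}).$$
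By Markov's inequality, we can take $K=O(D+\omega De^{\tau^2/2})$.

For the lower bound, take $t=e^{\tau^2}$. Then $p_t\ge c\,\omega e^{-\tau^2/2}/(1+\tau)$, and the hypotheses imply $Hp_t\to\infty$. So $B$ concentrates, and (D.1) gives $\Omega(\omega De^{\tau^2/2}/(1+\tau))$. Use whichever of this design and the design with $t=1$ gives the larger bound.

*Laplace.* For $\|v\|_2\le1$ and $0<\lambda<1/b$,
$$\mathbb Ee^{\lambda|v\cdot\theta^*|}\le2\prod_j(1-\lambda^2b^2v_j^2)^{-1}\le\frac2{1-\lambda^2b^2}.$$
If also $\lambda\le1$, subadditivity of $x\mapsto x^\lambda$ gives
$$G(K)\le\frac{2D}{K^\lambda(1-\lambda^2b^2)}.$$
For $b<1$, take $\lambda=1$ and $K=O(D)$. For $b\ge1$, take $\lambda=(1-1/\ln D)/b$ and $K=O((D\ln D)^b)$.

For the lower bound when $b\ge1$, take $t=(D/\ln D)^b$. Then $p_t=(\ln D)/D$, so $B\ge1$ with probability tending to one.

*Cauchy.* We have $\mathbb E\min(|\theta_1^*|^2,s^2)\le4bs/\pi$, and hence $\Pr[\|\theta^*\|_2\ge s]\le4bD/(\pi s)$. Since $G(De^s)\le\Pr[\|\theta^*\|_2\ge s]$, we can take $K=e^{O(D)}$.

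For the lower bound, take $t=e^{aD}$. For large $D$, $p_t\ge b/(2aD)$. If $a=a(b,\delta)>0$ is small enough, then $\Pr[B=0]\le e^{-Hp_t/2}\le\delta/2$, and (D.1) gives $M^*_\varepsilon\ge e^{aD}/8$. ∎
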